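# Decentralized gradient methods: how many replicas make topology irrelevant?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When workers hold dissimilar data, the distributed subgradient method is slowed down by the inverse spectral gap $1/\gamma_2$ of the network. We ask how much of this slowdown can be removed by storing each piece of data on $C$ workers. We prove a lower bound for every placement of the replicas, and we construct placements that match it on every undirected network, up to constant factors in the slowdown and in $C$. On vertex-transitive networks the answer is spectral. For long runs, the best slowdown lies between the orders $1+1/(C\gamma_{2C})$ and $1+1/(C\gamma_{\lceil C/2\rceil+1})$, where $\gamma_k$ is the $k$-th smallest Laplacian eigenvalue. For fixed $C$ it is of order $1/\gamma_{C+1}$. A ring of $M$ workers has best slowdown $\Theta(1+M^2/C^3)$, so order $M^{2/3}$ replicas are necessary and sufficient for it to match a clique on every dataset.

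## 1 INTRODUCTION

Large training sets are spread over many machines. In consensus-based training, each machine averages its model with those of a few neighbors and takes a subgradient step on its own data. Sparse networks make an iteration cheap, but the classical bounds on the number of iterations grow with the inverse of the spectral gap.

Neglia et al. (2020) explained why this penalty is often invisible. Their analysis and experiments indicate that

1. topology matters little when local subgradients are similar, and even less when their differences lie in eigenspaces that the network averages quickly;
2. topology matters a great deal when local datasets are dissimilar, for instance when each worker holds one MNIST digit.

They point to the second regime as needing further research. Their model already contains a possible remedy, because each data point may be stored on $C$ workers. They place the copies uniformly at random, and observe that $C$ has little effect on their estimates beyond allowing larger batches.

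Replicas can also be placed deliberately, so that the differences between workers avoid the slow eigenspaces whatever the data are. We determine how far this idea can go. Specifically,

1. we bound the error of the method through a single constant attached to the placement;
2. we prove a lower bound that holds for every placement, constant learning rate, batch size and number of iterations;
3. we construct matching placements on every undirected network. On vertex-transitive networks, $C$ replicas remove the eigenvalues $\gamma_2,\dots,\gamma_C$ from the bound and cannot remove $\gamma_{C+1}$.

Our guarantees are worst-case: the placement is fixed first and must work for all datasets. The upper bounds therefore cover shuffled data too. The lower bounds use datasets that depend on the placement.

Section 2 gives the model and earlier work. Section 3 states the results, Section 4 applies them to rings and tori, and Section 5 concludes. The proofs are in the appendices.

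## 2 NOTATION AND BACKGROUND

The dataset is cut into $S$ shards. Shard $l$ contains a fraction $p_l>0$ of the data and has loss $f_l:\mathbb R^n\to\mathbb R$. The goal is to minimize $F=\sum_l p_lf_l$, whose minimum is $F^*$.

There are $M$ nodes. A *placement* $\mathcal P=(p_l,a_l)_{l\le S}$ specifies the shard sizes and a probability vector $a_l\in\mathbb R^M$ for each shard, subject to
$$\sum_l p_la_l=\pi:=\mathbf 1/M. \tag{1}$$
Shard $l$ is stored on the nodes $T_l=\{j:a_{lj}>0\}$. The placement *has $C$ replicas* if $|T_l|\le C$ for all $l$. The local function of node $j$ is
$$F_j=\sum_l Mp_la_{lj}\,f_l .$$
By (1), each $F_j$ is a weighted average of the losses stored at $j$. Also $F=\frac1M\sum_jF_j$. The setting of Neglia et al. (2020, Prop. 3.3) corresponds to $p_l=1/S$ and $a_{lj}\in\{0,1/C\}$.

Given a consensus matrix $A$ and a learning rate $\eta>0$, the distributed subgradient method (DSM) of Nedić and Ozdaglar (2009) is
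$$w_j(t+1)=\sum_iA_{ij}w_i(t)-\eta\,g_j(t), \tag{2}$$
where $g_j(t)$ is a stochastic subgradient of $F_j$ at $w_j(t)$. We evaluate the average over nodes and time,
$$\hat w=\frac1K\sum_{t=0}^{K-1}\bar w(t),\qquad \bar w(t)=\frac1M\sum_jw_j(t).$$

The classical analysis gives an error of order $1/\sqrt{\gamma K}$, where $\gamma$ is the spectral gap (Nedić et al., 2018). Duchi et al. (2012) and Olshevsky (2020) give examples in which the gap does slow down closely related methods. Arjevani and Shamir (2015) and Scaman et al. (2018) prove lower bounds for broad classes of algorithms. In these works the adversary chooses the local functions directly, so the bounds do not apply when a placement ties them together.

Finer spectral information appears in Neglia et al. (2020), Vogels et al. (2022) and Takezawa et al. (2026). In the last of these, all eigenvalues enter the noise term, while the heterogeneity term still depends on the gap. Dandi et al. (2022) and Le Bars et al. (2023) reduce that term by fitting the network to known data. Redundant storage has been used against stragglers (Tandon et al., 2017), for variance reduction (Lee et al., 2015) and against heterogeneity in federated learning (Zhao et al., 2018). We know of no earlier characterization of how much replication can reduce the network dependence of DSM.

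## 3 ANALYSIS

Our assumptions are the following.

**A1** Each $f_l$ is convex and $L_l$-Lipschitz, with $\sum_lp_lL_l^2\le L^2$. The dimension $n$ is arbitrary.

**A2** $F$ has a minimizer of norm at most $R$, and all nodes start from $0$.

**A3** $A$ is symmetric and stochastic, with all eigenvalues at least $-1/2$.

**A4** $g_j(t)$ is either the weighted average of subgradients of all shards at node $j$, or the mean over a fresh minibatch of shards drawn with probabilities $Mp_la_{lj}$.

The eigenvalue condition in A3 holds whenever all $A_{jj}\ge1/4$. We write $0=\gamma_1\le\gamma_2\le\dots\le\gamma_M$ for the eigenvalues of $I-A$. All results hold for every batch size and every rule for selecting subgradients.

The *slowdown* $s_K(\mathcal P)$ of a placement is defined by
$$\inf_{\eta>0}\ \sup_{f_1,\dots,f_S}\ \big(\mathbb E F(\hat w)-F^*\big)=LR\sqrt{\frac{s_K(\mathcal P)}{K}},$$
where the supremum is over losses satisfying A1 and A2. A single machine has slowdown of order one. For an integer $1\le C<M$, let $s_K^*(C)$ be the infimum of $s_K(\mathcal P)$ over placements with $C$ replicas.

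For a matrix $U$ with columns $u_1,\dots,u_M$, put
$$\|U\|^2=\frac1M\sum_j|u_j|^2,\qquad \mathcal E(U)=\frac1{2M}\sum_{i,j}A_{ij}|u_i-u_j|^2,\qquad \mathcal E_K(U)=\mathcal E(U)+\frac{\|U\|^2}K,$$
where $|\cdot|$ is the Euclidean norm. The *placement constant* $\kappa_K(\mathcal P)$ is the smallest $\kappa$ such that
$$\sum_lp_l\,|U(a_l-\pi)|^2\le\kappa\,\mathcal E_K(U)\quad\text{for all }U. \tag{3}$$
It measures how well the holders of a shard estimate the network average of a slowly varying quantity.

**Proposition 3.1.** *Under A1–A4, with $\kappa=\kappa_K(\mathcal P)$,*
$$\mathbb EF(\hat w)-F^*\le\frac23\left(\frac{R^2}{\eta K}+\eta L^2(7+4\kappa)\right).$$
*In particular, $s_K(\mathcal P)\le13(1+\kappa)$.*

Without replication, $\kappa=1/(\gamma_2+1/K)$ and we recover the classical rate.

To describe what replication can achieve, we need one network parameter for each integer $1\le k\le M$. Let $\Lambda_K(k)$ be the minimum of $\mathcal E_K(\Phi)$ over all families of vectors $\Phi=(\phi_1,\dots,\phi_M)$ such that
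$$\phi_i\cdot\phi_j\ge0\ \ \forall i,j,\qquad \frac1M\sum_j|\phi_j|\ge1,\qquad \Big|\frac1M\sum_j\phi_j\Big|^2\le\frac1k. \tag{4}$$
Informally, this is the least energy needed to spread the nodes over $k$ different directions. It is a convex program in the Gram matrix of $\Phi$, similar to the relaxation of the spectral profile of Raghavendra et al. (2010). Orthonormal vectors are feasible, the minimum is attained, and $\Lambda_K(k)\ge1/K$.

Our main result is the following lower bound. It only restricts the average number of replicas.

**Proposition 3.2.** *Under A1–A4, let $\mathcal P$ be any placement with $\sum_lp_l|T_l|\le C$. For all $K\ge1$ and $C<k\le M$,*
$$s_K(\mathcal P)\ge\frac1{56}\left(1+\frac{\big(1-\sqrt{C/k}\big)^2}{288\,C\,\Lambda_K(k)}\right).$$

It is matched by suitable placements.

**Proposition 3.3.** *Assume A3, and let $1\le C<M$ and $K\ge1$.*

*(i) For each $1\le k<C$, some placement with $C$ replicas has*
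$$\kappa_K(\mathcal P)\le\frac{8(C+1)}{(C-k)^2\,\Lambda_K(k)}.$$

*(ii) For each $1\le k\le C$, some placement with $C$ replicas has*
$$\kappa_K(\mathcal P)\le\min\left\{1,\frac{4(C+1)}{(C+1-k)^2}\right\}\frac1{\gamma_{k+1}+1/K}.$$

Below, $\lesssim$ hides universal constants.

**Corollary 3.4.** *For every $A$ satisfying A3, every $K\ge1$ and $2\le C\le M/2$,*
$$1+\frac1{C\,\Lambda_K(2C)}\ \lesssim\ s_K^*(C)\ \lesssim\ 1+\frac1{C\,\Lambda_K(\lceil C/2\rceil)}.$$

We call $A$ *vertex-transitive* if the permutations of the nodes that preserve it act transitively. Rings, tori, hypercubes and cliques with uniform edge weights are examples.

**Corollary 3.5.** *Suppose in addition that $A$ is vertex-transitive. For $1\le C\le M/2$,*
$$1+\frac1{C(\gamma_{2C}+1/K)}\ \lesssim\ s_K^*(C)\ \lesssim\ 1+\frac1{C(\gamma_{\lceil C/2\rceil+1}+1/K)}. \tag{5}$$
*For $1\le C<M$,*
$$1+\frac1{C^3(\gamma_{C+1}+1/K)}\ \lesssim\ s_K^*(C)\ \lesssim\ 1+\frac1{\gamma_{C+1}+1/K}. \tag{6}$$
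*The upper bounds are attained with every node storing at most a fraction $C/M$ of the data.*

For $C=1$, the corollary shows that the classical rate is tight on every such network. We now explain the three features of the general bound.

**The eigenvalue.** At a common parameter vector, the full-batch subgradients of the nodes deviate from their mean by combinations of the vectors $a_l-\pi$. With $C$ replicas, these vectors can be made orthogonal to the first $C$ eigenvectors. A single vector with this property is a graphical design (Steinerberger and Thomas, 2022). We need a family of them that also satisfies (1).

**The factor $1/C$.** If only half of the replicas are spent on orthogonality, the others reduce the variance in all remaining directions. We achieve both effects with the cube method of Deville and Tillé (2004), choosing its steps as in the sub-isotropic rounding of Bansal (2019).

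**The obstruction.** Unit vectors with nonnegative inner products cannot cancel. Any convex combination of $C$ of them has norm at least $C^{-1/2}$, whereas the network average in (4) has norm at most $k^{-1/2}$. Each shard can therefore be given a hinge loss that vanishes at the models of its holders but is positive at the average model. We obtain nonnegative inner products by squaring a spectral embedding, a device used by Welch (1974) and, for quadrature lower bounds, by Vybíral (2020).

## 4 EXAMPLES

**Tori.** Take the $d$-dimensional torus of side $N\ge3$, so that $M=N^d$. Give weight $1/3$ to each node and $1/(3d)$ to each of its neighbors. The eigenvalues of $I-A$ are $\frac4{3d}\sum_{i=1}^d\sin^2(\pi q_i/N)$, for $q\in\mathbb Z_N^d$. Counting lattice points gives $\gamma_k=\Theta((k/M)^{2/d})$ for $k\ge2$, with constants depending on $d$. By (5), for $C\le M/2$,
$$s_K^*(C)=\Theta\left(1+\frac{\min\{K,(M/C)^{2/d}\}}C\right). \tag{7}$$
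The slowdown is thus bounded uniformly in $K$ exactly when $C=\Omega(M^{2/(d+2)})$.

When the torus can be tiled by $C$ boxes of side $b$, equal weights attain (7). Choose one node uniformly and independently in each box, give it weight $1/C$, and use one shard per outcome. Let $u_B$ be the mean of $U$ over box $B$. The left side of (3) is
$$\frac1{CM}\sum_B\sum_{j\in B}|u_j-u_B|^2\le\frac1C\min\big\{\|U\|^2,\ db^2\,\mathcal E(U)\big\},$$
because the nonzero Laplacian eigenvalues of a box are at least $4/b^2$. Only pairwise independence of the choices is used. This is stratified sampling, and the exponent of $C$ in (7) is the one known from randomized numerical integration (Bakhvalov, 1959).

**Other placements on the ring.** For placements with enough symmetry, Proposition 3.1 is itself tight. Let
$$\Sigma=\sum_lp_l(a_l-\pi)(a_l-\pi)^\top .$$

**Proposition 4.1.** *Let $P\neq0$ be an orthogonal projector with constant diagonal such that $P\mathbf 1=0$, $(I-A)P=\gamma P$ and $M\Sigma P=\sigma^2P$, with $\sigma>0$. Under A1–A4,*
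$$s_K(\mathcal P)\ge\frac1{56}\left(1+\frac{\sigma^2}{400(\gamma+1/K)}\right).$$

For a rotation-invariant placement on the ring, this applies to each real Fourier mode $1\le q\le M/2$ with $\sigma_q>0$, where
$$\sigma_q^2=\sum_lp_l\Big|\sum_ja_{lj}e^{2\pi\mathrm iqj/M}\Big|^2 .$$
These modes diagonalize both sides of (3), so $s_K=\Theta(1+\kappa_K)$. Table 1 lists the results.

| Holders of a shard | Dominant mode | Order of the slowdown |
|---|---|---|
| $C$ consecutive nodes | $q=1$, $\sigma_q^2=\Theta(1)$ | $M^2$ |
| All $C$-subsets equally often | $q=1$, $\sigma_q^2=\frac{M-C}{C(M-1)}$ | $M^2/C$ |
| $C$ evenly spaced nodes | $q=C$, $\sigma_q^2=1$ | $M^2/C^2$ |
| One independent node in each of $C$ arcs | see (7) | $1+M^2/C^3$ (optimal) |

*Table 1: The ring with $K\ge M^2$ and equal weights, where $C\le M/2$ divides $M$.*

**Irregular networks.** Without transitivity, the lower bound in (5) can fail, which is why Corollary 3.4 uses $\Lambda_K$. For $C\ge2$, take $2C$ isolated nodes and a clique that averages exactly. Store each shard on a uniform isolated node with weight $2C/M$, and on an independent uniform clique node with the remaining weight. The left side of (3) is at most $\frac{2C}M\|U\|^2+\mathcal E(U)$. The slowdown is therefore bounded for $K\le M/C$, although $\gamma_{2C}=0$.

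## 5 CONCLUSIONS

Replication gives an operational meaning to the higher eigenvalues of the consensus matrix. On a vertex-transitive network, the best use of $C$ replicas replaces the spectral gap by roughly $C\gamma_C$, and no placement does better. The choice of placement matters: on the ring, the network term is smaller by a factor of order $C^2$ than with uniformly spread replicas.

Our results concern symmetric weights, constant learning rates and the averaged model. The general constructions use unequal weights and shard sizes, and on irregular networks they may use storage unevenly. We have not determined the optimum with equal weights on every network, or for a dataset that is fixed before a random placement is drawn.

## A Notation

For matrices with $M$ columns, let $\langle U,V\rangle=\frac1M\sum_ju_j\cdot v_j$ and $\bar u=U\pi$. Then $\mathcal E(U)=\langle U(I-A),U\rangle$. We write $x_+=\max\{x,0\}$ and
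$$\mathcal F(W)=\frac1M\sum_jF_j(w_j)=\sum_lp_l\sum_ja_{lj}f_l(w_j).$$
In matrix form, (2) is $W(t+1)=W(t)A-\eta G(t)$.

Jensen's inequality gives two bounds. First, conditionally on the past,
$$\mathbb E\|G(t)\|^2\le\sum_j\sum_lp_la_{lj}L_l^2\le L^2 .$$
Second, by (1),
$$\sum_lp_l|U(a_l-\pi)|^2\le\sum_lp_l|Ua_l|^2\le\sum_lp_l\sum_ja_{lj}|u_j|^2=\|U\|^2. \tag{8}$$

## B Linear algebra lemmas

**Lemma B.1.** *Let $z_1,\dots,z_M$ be nonzero vectors with*
$$\frac1M\sum_j|z_j|=1,\qquad H:=\frac1M\sum_j\frac{z_jz_j^\top}{|z_j|}\preceq\frac Ik .$$
*Then $\Lambda_K(k)\le2\,\mathcal E_K(Z)$.*

*Proof.* Regard $\phi_j=z_jz_j^\top/|z_j|$ as a vector, with the Frobenius inner product. If $c$ is the cosine of the angle between $z_i$ and $z_j$, then $\phi_i\cdot\phi_j=|z_i||z_j|c^2\ge0$. In particular $|\phi_j|=|z_j|$. The mean of the $\phi_j$ is $H$, and $\operatorname{tr}H^2\le(\operatorname{tr}H)/k=1/k$. Hence (4) holds. Finally, $1-c^2\le2(1-c)$ gives
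$$|\phi_i-\phi_j|^2=(|z_i|-|z_j|)^2+2|z_i||z_j|(1-c^2)\le2|z_i-z_j|^2,$$
so $\mathcal E_K(\Phi)\le2\mathcal E_K(Z)$. ∎

The next lemma is a constrained version of the changes of basis of Lewis (1978) and Forster (2002).

**Lemma B.2.** *Let $W$ be an invertible $M\times M$ matrix and let $1\le k<M$. There is a symmetric $D$ with $0\prec D\preceq I$ and $\operatorname{rank}(I-D)\le k-1$ such that the vectors $z_j=Dw_j$ satisfy*
$$\sum_j\frac{z_jz_j^\top}{|z_j|}\preceq\frac{\sum_j|z_j|}k\,I .$$

*Proof.* Over symmetric $Y$ with $0\prec Y\preceq I$, minimize
$$\psi(Y)=2k\log\sum_j\sqrt{w_j^\top Yw_j}-\log\det Y .$$
Let $1\ge y_1\ge\dots\ge y_M>0$ be the eigenvalues of $Y$, and let $\varsigma>0$ be the least singular value of $W$. The sum inside the logarithm is at least $\varsigma\sqrt{y_1}$. Since $k<M$,
$$\psi(Y)\ge2k\log\varsigma+k\log y_1-\sum_i\log y_i\ge2k\log\varsigma-\log y_M .$$
A minimizer $Y$ therefore exists. Put $D=Y^{1/2}$ and
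$$H=\frac1{\sum_j|z_j|}\sum_j\frac{z_jz_j^\top}{|z_j|}.$$
The gradient $\nabla$ of $\psi$ at $Y$ satisfies $D\nabla D=kH-I$.

Every direction $-vv^\top$ is feasible at $Y$. Hence $\nabla\preceq0$, that is, $H\preceq I/k$.

The direction $I-Y\succeq0$ is also feasible, so $\operatorname{tr}(\nabla(I-Y))\ge0$. Together with $\nabla\preceq0$, this forces $\nabla(I-Y)=0$. As $D$ commutes with $Y$, we get $(kH-I)(I-Y)=0$. Thus $H$ has eigenvalue $1/k$ on the range of $I-Y$, which is the range of $I-D$. But $H$ has $M>k$ positive eigenvalues that sum to one, so this range has dimension at most $k-1$. ∎

## C Convergence results

DSM is a subgradient method for the penalized objective $\mathcal F+\mathcal E/(2\eta)$ (see Yuan et al., 2016). We use the resulting inequality for both the upper and the lower bounds.

**Lemma C.1.** *For any fixed $U$, writing $W=W(t)$ and conditioning on the past,*
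$$\mathbb E\|W(t+1)-U\|^2\le\|W-U\|^2-\tfrac14\mathcal E(W)+2\langle W(I-A),U\rangle-2\eta\big(\mathcal F(W)-\mathcal F(U)\big)+7\eta^2L^2 .$$

*Proof.* Let $J=W(I-A)+\eta G(t)$, so that $W(t+1)=W-J$. By convexity,
$$\mathbb E\langle J,W-U\rangle\ge\mathcal E(W)-\langle W(I-A),U\rangle+\eta\big(\mathcal F(W)-\mathcal F(U)\big).$$
By A3, $\|W(I-A)\|^2\le\frac32\mathcal E(W)$. Therefore
$$\mathbb E\|J\|^2\le\tfrac76\|W(I-A)\|^2+7\eta^2L^2\le\tfrac74\mathcal E(W)+7\eta^2L^2 .$$
Expanding $\|W-U-J\|^2$ gives the claim. ∎

### C.1 Proof of Proposition 3.1

Let every column of $U$ be the minimizer from A2, and let $X=W-U$. Then
$$\langle W(I-A),U\rangle=0,\qquad \mathcal E(W)=\mathcal E(X),\qquad W(a_l-\pi)=X(a_l-\pi).$$
Applying Jensen's inequality to each shard, and then Cauchy–Schwarz and (3), we get
$$F(\bar w)-\mathcal F(W)\le\sum_lp_l\big(f_l(W\pi)-f_l(Wa_l)\big)\le L\sqrt{\kappa\,\mathcal E_K(X)} .$$
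Moreover, $2\eta L\sqrt{\kappa\mathcal E_K(X)}\le\frac14\mathcal E_K(X)+4\eta^2L^2\kappa$.

Set $x_t=\mathbb E\|W(t)-U\|^2$, $e_t=\mathbb EF(\bar w(t))-F^*\ge0$ and $\rho=1+\frac1{4K}$. Lemma C.1 yields
$$x_{t+1}\le\rho x_t-2\eta e_t+\eta^2L^2(7+4\kappa).$$
Divide by $\rho^{t+1}$ and sum over $t<K$. Since $\rho^{-K}\ge e^{-1/4}\ge3/4$,
$$\tfrac32\eta\sum_{t<K}e_t\le R^2+K\eta^2L^2(7+4\kappa).$$
Convexity of $F$ gives the first claim. Optimizing over $\eta$ gives $s_K\le\frac{16}9(7+4\kappa)\le13(1+\kappa)$. ∎

### C.2 A criterion for slow convergence

In the following lemma, any progress on the local losses harms the average model.

**Lemma C.2.** *Fix a placement. Suppose there are convex losses with $\sum_lp_lL_l^2\le L_0^2$ and $F(0)=F^*=0$, a matrix $U$, and $\delta>0$ such that*

*(a) $F(\bar w)\ge-\mathcal F(W)$ for all $W$;*

*(b) $\mathcal F(\theta U)\le-\theta\delta$ for all $\theta\ge0$.*

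*If $0\le\xi\le K$ and $\xi\le\delta^2/(8L_0^2\,\mathcal E_K(U))$, then $s_K(\mathcal P)\ge(1+\xi)/56$.*

*Proof.* Multiplying the losses and $\delta$ by $L/L_0$, we may assume $L_0=L$. If $K=1$, then $\hat w=0$, and the losses $f_l(w)=L|w-R|$ on $\mathbb R$ give $s_K\ge1$. So let $K\ge2$. Fix $\eta$, and let $e$ be the worst-case error at this learning rate. We use three datasets.

*The given losses.* Apply Lemma C.1 to $\theta U$. By Cauchy–Schwarz for the form $\mathcal E$,
$$2\langle W(I-A),\theta U\rangle\le\tfrac14\mathcal E(W)+4\theta^2\mathcal E(U).$$
Summing over $t<K$ and using (b) and $W(0)=0$,
$$-\frac1K\sum_{t<K}\mathbb E\mathcal F(W(t))\ge\theta\delta-\frac{2\theta^2}\eta\mathcal E_K(U)-\frac72\eta L^2 .$$
By convexity of $\mathcal F$, and (a) applied to the time average of $W(t)$, the left side is at most $\mathbb EF(\hat w)$. Choosing $\theta=\eta\delta/(4\mathcal E_K(U))$ gives
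$$e\ge\eta L^2(\xi-7/2). \tag{9}$$

*An oscillating example.* Let all shards have loss $L|w-r|$ on $\mathbb R$, with $r=\min\{R,\eta L/6\}$. All nodes alternate between $0$ and $\eta L$. Hence $\hat w\ge\eta L/3$ and $e\ge\eta L^2/6$. Averaging this bound and (9), with weights $27/28$ and $1/28$,
$$e\ge\eta L^2(1+\xi)/28. \tag{10}$$

*A slow example.* Let all shards have loss $\ell|w-R|$, with $\ell=\min\{L,R/(\eta K)\}$. Then $w_j(t)=\eta\ell t$ for $t<K$. Hence $\hat w\le R/2$ and $e\ge\ell R/2$.

If $\ell=R/(\eta K)$, multiplying the last bound by (10) gives $e^2\ge L^2R^2(1+\xi)/(56K)$. Otherwise $e^2\ge L^2R^2/4$, which implies the same bound because $1+\xi\le2K$. ∎

### C.3 Proof of Proposition 3.2

Let $\Phi$ attain $\Lambda_K(k)$, and put $\beta_l=|T_l|^{-1/2}$. We first find, for each shard, a vector $h_l$ with
$$|h_l|\le1,\qquad h_l\cdot\phi_j\ge\beta_l|\phi_j|\quad\text{for all }j\in T_l. \tag{11}$$
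If $\phi_j=0$ for all $j\in T_l$, take $h_l=0$. Otherwise consider the unit vectors $\phi_j/|\phi_j|$ with $j\in T_l$ and $\phi_j\ne0$. Let $z=\sum_jb_j\phi_j/|\phi_j|$ be the shortest vector in their convex hull. Their inner products are nonnegative, so $|z|^2\ge\sum_jb_j^2\ge\beta_l^2$. By minimality, $z\cdot\phi_j/|\phi_j|\ge|z|^2$ for each of them. Thus $h_l=z/|z|$ satisfies (11).

Add one coordinate, and define
$$u_j=(\phi_j,|\phi_j|),\qquad v_l=(-h_l,\beta_l),\qquad v=\sum_lp_lv_l,$$
$$f_l(w)=(v_l\cdot w)_+-\tfrac12\,v\cdot w .$$
Since $|v_l|\le\sqrt2$ and $|v|\le\sqrt2$, every $f_l$ is $L_0$-Lipschitz with $L_0^2=9/2$. By Jensen's inequality,
$$F(w)\ge(v\cdot w)_+-\tfrac12v\cdot w=\tfrac12|v\cdot w|,$$
so $F^*=F(0)=0$. By (1), $\mathcal F(W)\ge-\frac12v\cdot\bar w$. These two inequalities give condition (a).

By (11), $v_l\cdot u_j\le0$ whenever $j\in T_l$. All hinge terms in $\mathcal F(\theta U)$ therefore vanish, and $\mathcal F(\theta U)=-\frac\theta2v\cdot\bar u$. By (4) and the convexity of $x\mapsto x^{-1/2}$,
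$$v\cdot\bar u\ge\sum_lp_l\beta_l-k^{-1/2}\ge C^{-1/2}-k^{-1/2}.$$
Condition (b) thus holds with $\delta=\frac12(C^{-1/2}-k^{-1/2})$.

Finally, $\big||\phi_i|-|\phi_j|\big|\le|\phi_i-\phi_j|$ gives $\mathcal E_K(U)\le2\Lambda_K(k)$. We apply Lemma C.2 with
$$\xi=\frac{(C^{-1/2}-k^{-1/2})^2}{288\,\Lambda_K(k)},$$
which is at most $K$ because $\Lambda_K(k)\ge1/K$. ∎

### C.4 Proof of Proposition 4.1

The matrix $\Phi=P/\sqrt{P_{11}}$ has unit columns with mean zero. By (8), $\sigma\le1$. Let $h_l=\Phi a_l/\sigma$. From $M\Phi\Sigma=\sigma^2\Phi$ and $\Phi\pi=0$ we obtain
$$\sum_lp_l|h_l|^2=1,\qquad \sum_lMp_la_{lj}h_l=\sigma\phi_j .$$
For $w=(x,y)\in\mathbb R^M\times\mathbb R$, define
$$f_l(w)=-h_l\cdot x+\sigma\max\{|x|,y\}-\sigma y/2 .$$
Then $L_l\le|h_l|+3/2$, so we may take $L_0=5/2$. We have
$$F_j(w)=\sigma\big(\max\{|x|,y\}-\phi_j\cdot x-y/2\big)\ge-\sigma y/2,$$
$$F(w)=\sigma\big(\max\{|x|,y\}-y/2\big)\ge\sigma|y|/2 .$$
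Hence $F^*=F(0)=0$ and (a) holds. With $u_j=(\phi_j,1)$, condition (b) holds for $\delta=\sigma/2$, and $\mathcal E_K(U)=\gamma+2/K$. Lemma C.2 applies with $\xi=\sigma^2/(400(\gamma+1/K))\le K$. ∎

## D Construction of the placements

**Lemma D.1.** *Let $V\subseteq\mathbb R^M$ be a subspace of dimension at most $m$, where $m\le C$. Suppose $V$ contains $\mathbf 1$ and a positive vector $c$ with $\frac1M\sum_jc_j=1$. For every matrix $Z$ with $M$ columns, there is a placement with $C$ replicas such that $a_l-\pi\perp V$ for all $l$ and*
$$\sum_lp_l|Z(a_l-\pi)|^2\le\frac{4(C+1)}{(C+1-m)^2}\cdot\frac1M\sum_j\frac{|z_j|^2}{c_j}.$$

*Proof.* Put $r=(C+1-m)/2$ and $b_j=1/(rc_j)$. We run a martingale $a$, started at $\pi$, that keeps $a\ge0$ and $a-\pi\perp V$. In particular $\sum_ja_j=\sum_jc_ja_j=1$ throughout. Call coordinate $j$ *free* if $0<a_j<b_j$.

Suppose $a$ has more than $C$ nonzero coordinates. At most $r$ coordinates satisfy $a_j\ge b_j$, so the number $N$ of free coordinates is at least $C+1-r=m+r$. The space $\mathcal Y$ of vectors supported on free coordinates and orthogonal to $V$ has dimension at least $N-m>0$. We claim that some nonzero $y\in\mathcal Y$ satisfies
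$$|Zy|^2\le\frac N{N-m}\sum_j|z_j|^2y_j^2\le\frac{C+1}r\sum_j|z_j|^2y_j^2. \tag{12}$$

To see this, fix $\varepsilon>0$ and take a basis of $\mathcal Y$ that is orthonormal for the form $\sum_j(|z_j|^2+\varepsilon)y_j^2$. The sum of $|Zy|^2$ over this basis is at most the trace
$$\sum_{j\text{ free}}\frac{|z_j|^2}{|z_j|^2+\varepsilon}\le N .$$
So some basis vector satisfies $|Zy|^2\le\frac N{N-m}\sum_j(|z_j|^2+\varepsilon)y_j^2$. Rescale it to Euclidean length one and take a limit point as $\varepsilon\to0$. This proves the first inequality in (12). The second follows from $N\ge m+r$ and $m+r\le C+1$.

Move from $a$ along $y$ or $-y$ until a free coordinate reaches $0$ or its bound $b_j$. Choose the direction at random so that the step has mean zero. Coordinates that are not free never move again. After at most $M$ steps, $a$ therefore has at most $C$ nonzero coordinates. Its law has finite support and mean $\pi$, so it is a placement.

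Martingale increments are orthogonal, and each one satisfies (12). Hence
$$\mathbb E|Z(a-\pi)|^2\le\frac{C+1}r\sum_j|z_j|^2\operatorname{Var}(a_j).$$
If $j$ is not free initially, its variance is zero. Otherwise $a_j$ stays in $[0,b_j]$, and $\operatorname{Var}(a_j)\le b_j\,\mathbb Ea_j=1/(rc_jM)$. The claim follows. ∎

### D.1 Proof of Proposition 3.3

Consider the pairs $\big(a,(a-\pi)(a-\pi)^\top\big)$, where $a$ is a probability vector with at most $C$ nonzero entries. They form a compact set. The matrices $\Sigma$ of placements with $C$ replicas form the slice of its convex hull with first component $\pi$. This slice is nonempty, convex and compact.

Let $Q$ range over the compact convex set defined by $Q\succeq0$ and $\operatorname{tr}\big((I-A+I/K)Q\big)=M$. By (3) and the minimax theorem,
$$\min_{\mathcal P}\kappa_K(\mathcal P)=\min_\Sigma\max_Q\operatorname{tr}(\Sigma Q)=\max_Q\min_\Sigma\operatorname{tr}(\Sigma Q).$$
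The inner minimum on the right is continuous in $Q$, so it suffices to bound it for $Q\succ0$. Write $Q=W^\top W$, where $W$ is invertible and $\mathcal E_K(W)=1$. We need a placement, which may now depend on $W$, for which
$$\operatorname{tr}(\Sigma Q)=\sum_lp_l|W(a_l-\pi)|^2$$
is small.

*(i)* Let $Z=DW$ be given by Lemma B.2, and put $\mu=\frac1M\sum_j|z_j|$. Since $D$ is a contraction, $\mathcal E_K(Z)\le1$. Lemma B.1 applied to $Z/\mu$ gives $\mu^2\le2/\Lambda_K(k)$.

Put $c_j=|z_j|/\mu$. Let $V$ be spanned by $\mathbf 1$, $c$ and the rows of $W-Z$. Its dimension is at most $k+1\le C$. The placement of Lemma D.1, with $m=k+1$, satisfies $W(a_l-\pi)=Z(a_l-\pi)$. Therefore
$$\operatorname{tr}(\Sigma Q)\le\frac{4(C+1)}{(C-k)^2}\,\mu^2\le\frac{8(C+1)}{(C-k)^2\Lambda_K(k)} .$$

*(ii)* Let $V$ be spanned by orthogonal eigenvectors for $\gamma_1,\dots,\gamma_k$, the first being $\mathbf 1$. Obtain $Z$ by projecting the rows of $W$ onto $V^\perp$. Then $\|Z\|^2\le1/(\gamma_{k+1}+1/K)$. Apply Lemma D.1 with $c=\mathbf 1$ and $m=k$. Again $W(a_l-\pi)=Z(a_l-\pi)$. The two terms in the minimum come from (8) and from the lemma. ∎

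### D.2 Proof of Corollaries 3.4 and 3.5

For Corollary 3.4, use Proposition 3.2 with $k=2C$, and Propositions 3.1 and 3.3(i) with $k=\lceil C/2\rceil$.

Now let $A$ be vertex-transitive. Its spectral projectors are polynomials in $A$, so they have constant diagonals. Let $P$ be the sum of the projectors for the eigenvalues of $I-A$ below $\gamma_k$, plus the multiple of the projector for $\gamma_k$ that makes $\operatorname{tr}P=k$. Then $0\preceq P\preceq I$ and $P_{jj}=k/M$.

The matrix $Z=\sqrt{M/k}\,P^{1/2}$ has unit columns, and
$$\frac1MZZ^\top=\frac Pk\preceq\frac Ik,\qquad \mathcal E(Z)=\frac1k\operatorname{tr}\big(P(I-A)\big)\le\gamma_k .$$
Lemma B.1 gives $\Lambda_K(k)\le2(\gamma_k+1/K)$.

The lower bounds in (5) and (6) follow from Proposition 3.2 with $k=2C$ and $k=C+1$. For the latter we use $1-\sqrt{C/(C+1)}\ge1/(2C+2)$. The upper bounds follow from Propositions 3.1 and 3.3(ii) with $k=\lceil C/2\rceil$ and $k=C$.

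Finally, average the placement over the permutations that preserve $A$. This does not increase $\kappa_K$, which is convex in $\Sigma$ and invariant under these permutations. All nodes then store the same fraction of the data, and these fractions sum to at most $C$. ∎
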